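\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\nor}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\hh}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Gh}{\widehat G}
\newcommand{\Rd}{\overline R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A dichotomy for learning convolution operators on compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask on which compact groups convolution operators can be learned quickly, whatever the distribution of the inputs. The inputs are bounded in $L^1$, the kernel is bounded in $L^2$, and the noise has finite energy and is independent of the input. We show that only two behaviours occur. If the group has an Abelian subgroup of finite index, the minimax prediction risk from $n$ samples has order $1/n$. For every other compact group it equals $1/(2\sqrt n)+O(1/n)$, the same as for linear regression with no structure at all. Ridge regression attains both rates. The lower bound rests on a variant of Jordan's theorem: in every irreducible representation of large dimension, some measure of norm one acts as a projection of small relative rank. We also find the minimax rate for every bi-invariant hypothesis space on a compact connected Lie group, with independent or input-dependent noise.
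\end{abstract}

\maketitle

\section{Introduction}

Symmetry is one of the standard ways to make a learning problem smaller. When inputs and outputs are signals on a group $G$, the linear maps that commute with translations are the convolutions
\[
x*w_*(t)=\int_G x(s)\,w_*(s^{-1}t)\,ds,
\]
and learning an operator reduces to learning a single function $w_*$. Magnani, De Vito, Hennig and Rosasco \cite{MDHR} studied this problem for compact Abelian groups, in the model
\begin{equation}\label{model}
Y_i=X_i*w_*+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with inputs in $L^1(G)$, and kernel and noise in $L^2(G)$.

The model makes sense on every compact group, so each such group has a minimax learning rate. In this paper we ask what this rate says about the group. Is commutativity only a convenience of the analysis, or is it needed for fast learning? Compact groups can fail to commute in very different ways, and one might expect a whole scale of rates. We prove that there are exactly two, and that the slow one has the same leading constant on all the groups where it occurs.

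\subsection{Related work}
We know of no earlier result that classifies groups by a learning rate. The closest lines of work are the following.\\
\textbf{Learning convolutions.} The bounds of \cite{MDHR} are upper bounds for ridge regression on Abelian groups. They follow the approach of \cite{CDV} and assume a decay of the eigenvalues of the covariance operator. Zhang, Wang and Lu \cite{ZWL} obtain minimax rates for recovering a kernel, also under spectral decay assumptions, and allow white noise. Subedi and Tewari \cite{ST} study Fourier multipliers on the torus in an agnostic model, and place the statistical error between $1/n$ and $1/\sqrt n$.\\
\textbf{Operator learning.} Sharp rates are known for operators that are diagonal in a known basis \cite{dHKNS}, and for general linear operators under assumptions on the input and noise covariances \cite{CSA}. We make no assumption on the input distribution other than boundedness.\\
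\textbf{Statistics on non-Abelian groups.} Minimax deconvolution on compact Lie groups is studied, for instance, in \cite{BCG}, where the rate depends on the smoothness of a fixed blurring density. Gains in sample complexity due to invariance or equivariance are quantified in \cite{BVB,BCC}.\\
\textbf{Representation theory.} Idempotents built from one-dimensional characters of subgroups are classical, see \cite{Janusz}, and restrictions of characters to Sylow subgroups are an active topic, see \cite{RS}. Our argument adapts the proof of Jordan's theorem by Bieberbach and Frobenius, for which see \cite[Ch.~14]{Isaacs}.

\subsection{Contribution}
Our main result is the dichotomy in Theorem~\ref{main}. Its substance is the lower bound, which must hold on an arbitrary compact group that is not virtually Abelian. Such a group has large Fourier blocks, but this alone does not make learning hard. A hard input has to act on a block almost as a projection of small rank, and the obvious input with a rank one Fourier coefficient is only guaranteed to have gain $d^{-1/2}$ on a block of size $d$. Theorem~\ref{jordan} shows that projections of small relative rank and gain one are always available.

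The same method gives the minimax rate for all bi-invariant hypothesis spaces on connected, symmetric and finite nilpotent groups, up to absolute constants. On connected Lie groups we also treat noise that depends on the input, as allowed in \cite{MDHR}. The statistical tools are adaptations of known ones: the exchangeability argument of Mourtada and Rosasco \cite{MR} for upper bounds, and the van Trees inequality \cite{GL} for lower bounds.

\subsection*{Plan of the paper}
Section~\ref{sec:back} collects the harmonic analysis that we need, and Section~\ref{sec:model} sets up the learning problem. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendix.

\subsection*{Notation}
All function spaces are complex. For an operator, $\nor{\cdot}$ is the operator norm and $\nor{\cdot}_{\rm HS}$ the Hilbert--Schmidt norm. Projections are always orthogonal. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded above and below by positive constants.

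\section{Background on compact groups}\label{sec:back}

Let $G$ be a compact metrizable group with Haar probability measure $dt$, and let $L^p=L^p(G,dt)$. The set of classes of irreducible unitary representations is $\Gh$, and $\pi\in\Gh$ acts on a space $V_\pi$ of dimension $d_\pi$. We use \cite{BtD,Folland,Isaacs} as references for standard facts. For a measure $\mu$, and in particular for a function in $L^1$, put $\pi(\mu)=\int\pi(t)\,d\mu(t)$. Then
\[
\pi(\mu*\mu')=\pi(\mu)\pi(\mu'),\qquad \nor{w}_2^2=\sum_{\pi\in\Gh}d_\pi\nor{\pi(w)}_{\rm HS}^2 .
\]
Thus $L^2$ is the orthogonal sum of blocks $L^2_\pi$. We identify $w\in L^2_\pi$ with the $d_\pi$ \emph{columns} of the matrix $\sqrt{d_\pi}\,\pi(w)$, each a vector in $V_\pi$. The map $w\mapsto x*w$ multiplies every column by $\pi(x)$.

The right translate $x^g(t)=x(tg^{-1})$ satisfies $\pi(x^g)=\pi(x)\pi(g)$. If $e\in V_\pi$ is a unit vector, $P_e$ is the projection onto it and $\phi_e(t)=\overline{\scal{\pi(t)e}{e}}$, the orthogonality relations give
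\begin{equation}\label{schur}
\nor{\phi_e}_2^2=1/d_\pi,\qquad \pi(\phi_e)=P_e/d_\pi,\qquad \pi'(\phi_e)=0\quad(\pi'\ne\pi).
\end{equation}

Set $d(G)=\sup_\pi d_\pi$. By a theorem of Moore \cite{Moore}, $d(G)<\infty$ if and only if $G$ is \emph{virtually Abelian}, that is, has an Abelian subgroup of finite index.

Let $\A(\pi)$ be the absolutely convex hull of $\pi(G)$. This set is compact, is closed under products, and consists of the operators $\pi(\mu)$ with $\mu$ of total variation at most one. Let $\nu_\pi$ be the least rank of a nonzero projection in $\A(\pi)$. We call
\[
r_\pi=d_\pi/\nu_\pi\in[1,d_\pi]
\]
the \emph{resolution} of $\pi$. If $\chi$ is a one-dimensional character of a closed subgroup $H$, then
\begin{equation}\label{eigen}
\int_H\overline{\chi(h)}\,\pi(h)\,dh\in\A(\pi)
\end{equation}
is the projection onto the $\chi$-eigenspace of $H$. Hence $r_\pi=d_\pi$ as soon as some such $\chi$ occurs in $\pi$ exactly once.

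\begin{exa}[Full resolution]\label{full}
We have $r_\pi=d_\pi$ for every $\pi$ in the following cases.
\begin{enumerate}[a)]
\item $G$ is connected. Then $\pi(G)$ is a connected Lie group, and the highest weight has multiplicity one.
\item $G$ is finite and nilpotent. Then $\pi$ is induced from a one-dimensional character, which occurs once by Frobenius reciprocity.
\item $G$ is a symmetric group. The trivial character of a Young subgroup occurs once in the irreducible representation of the same shape.
\end{enumerate}
\end{exa}

\section{The learning problem}\label{sec:model}

\subsection{Bi-invariant Hilbert spaces}
Fix weights $K_\pi\in[0,1]$, with weight $1$ at the trivial representation. The hypothesis space $\hh\subset L^2$ consists of the functions with
\[
\nor{w}_\hh^2=\sum_{\pi\in\Gh}\frac{d_\pi}{K_\pi}\nor{\pi(w)}_{\rm HS}^2<\infty,
\]
where $\pi(w)=0$ is required if $K_\pi=0$. The norm is invariant under left and right translations. For Abelian $G$ these are the spaces of \cite{MDHR}, up to our normalization. The choice $K\equiv1$ gives $\hh=L^2$.

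\subsection{Statistical model}
We observe $n\ge1$ independent copies of $(X,Y)$, where $Y=X*w_*+\epsilon$ and
\begin{equation}\label{ass}
\nor{X}_1\le1,\qquad\nor{w_*}_\hh\le1,\qquad\E[\epsilon\mid X]=0,\qquad\E[\nor{\epsilon}_2^2\mid X]\le1 .
\end{equation}
An estimator is any measurable rule that produces a map $\widehat C:L^1\to L^2$ from the sample. It need not be a convolution, or even linear. Its risk is
\[
\mathcal E(\widehat C)=\E\,\nor{\widehat C(X_0)-X_0*w_*}_2^2,
\]
where $X_0$ is a new input. The minimax risk is
\[
R_n(\hh)=\inf_{\widehat C}\ \sup\ \mathcal E(\widehat C),
\]
with the supremum over all models satisfying \eqref{ass} in which $\epsilon$ is \emph{independent} of $X$. We write $\Rd_n(\hh)\ge R_n(\hh)$ for the same quantity without the independence requirement.

\begin{rmk}
If the three bounds equal to $1$ in \eqref{ass} are replaced by $D$, $\rho$ and $\sigma^2$, then by scaling and monotonicity the minimax risks change by a factor between $\min\{D\rho,\sigma\}^2$ and $\max\{D\rho,\sigma\}^2$. All our lower bounds use Gaussian noise, so they also hold under the Bernstein moment condition of \cite{MDHR}.
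\end{rmk}

\subsection{Ridge regression}
For $\lambda>0$, let
\[
w_n^\lambda=\argmin_{w\in\hh}\ \frac1n\sum_{i=1}^n\nor{X_i*w-Y_i}_2^2+\lambda\nor{w}_\hh^2,\qquad C_n^\lambda x=x*w_n^\lambda .
\]
All our upper bounds are attained by $C_n^\lambda$, with $\lambda$ depending only on $G$, $K$ and $n$.

\section{Theoretical analysis of the minimax risk}\label{sec:results}

\subsection{Main results}
We begin with $\hh=L^2$, where the problem is determined by the group alone.

\begin{thm}\label{main}
Let $G$ be a compact metrizable group and let $n\ge1$.
\begin{enumerate}[\rm i)]
\item If $G$ is virtually Abelian and $d=d(G)$, then
\[
\frac{d}{n+6d^3}\le R_n(L^2)\le\frac{d+3\sqrt d}{n}.
\]
\item If $G$ is not virtually Abelian, then
\[
\frac1{2\sqrt n+1}\le R_n(L^2)\le\frac1{2\sqrt n}\Big(1+\frac1{\sqrt n}\Big)^2 .
\]
\end{enumerate}
\end{thm}

For example, the rate is $1/n$ on $O(2)$. On $SO(3)$ the risk is $1/(2\sqrt n)+O(1/n)$. The same formula holds on a countably infinite product of quaternion groups, although that group is nilpotent of class two. The group theory behind part ii) is the following statement.

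\begin{thm}\label{jordan}
Every irreducible representation $\pi$ of a compact group with $d_\pi\ge3$ satisfies
\[
r_\pi\ge\tfrac17\log\log d_\pi .
\]
\end{thm}

What matters is that this bound tends to infinity uniformly over all groups. For general hypothesis spaces we have the next result.

\begin{thm}\label{weights}
For every $G$, $K$ and $n$,
\begin{equation}\label{twosided}
\frac19\sup_{\pi\in\Gh}\min\Big\{\frac{r_\pi}n,\sqrt{\frac{K_\pi}n}\Big\}\le R_n(\hh)\le5\sup_{\pi\in\Gh}\min\Big\{\frac{d_\pi}n,\sqrt{\frac{K_\pi}n}\Big\}.
\end{equation}
Moreover, with $K_\infty=\lim_{D\to\infty}\sup\{K_\pi:d_\pi>D\}$ and $\sup\emptyset=0$,
\begin{equation}\label{limit}
\lim_{n\to\infty}2\sqrt n\,R_n(\hh)=\sqrt{K_\infty}.
\end{equation}
\end{thm}

For the groups of Example~\ref{full}, the two sides of \eqref{twosided} differ by an absolute constant. On a symmetric or finite nilpotent group, $R_n(L^2)$ therefore has order $1/\sqrt n$ up to $n=d(G)^2$, and order $d(G)/n$ afterwards.

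\subsection{Smoothness and input-dependent noise}
Let $G$ be a compact connected Lie group of rank $\ell\ge1$ with $N$ positive roots, so that $\dim G=\ell+2N$. When the noise may depend on the input, the largest dimension in \eqref{twosided} is replaced by a sum of dimensions.

\begin{thm}\label{dep}
For such a group, and for every $K$ and $n$,
\[
\frac{4^{-N}}{25}\,\Psi_n\le\Rd_n(\hh)\le6\,\Psi_n,\qquad
\Psi_n=\sup_F\min\Big\{\frac1n\sum_{\pi\in F}d_\pi,\ \min_{\pi\in F}\sqrt{\frac{K_\pi}n}\Big\},
\]
where $F$ runs over the finite nonempty subsets of $\Gh$.
\end{thm}

Let $\Lambda_\pi$ be the highest weight of $\pi$. The weights $K_\pi=(1+|\Lambda_\pi|)^{-2s}$ define the Sobolev space $H^s(G)$.

\begin{cor}\label{sobolev}
For every $s>0$,
\[
R_n(H^s)\asymp n^{-\frac{2s+N}{2s+2N}},\qquad
\Rd_n(H^s)\asymp n^{-\frac{2s+N+\ell}{2s+2N+2\ell}} .
\]
\end{cor}

The dimension of $G$ does not determine these rates. For $s=1$, the two exponents are $1$ and $5/8$ on the three-dimensional torus, and $3/4$ and $2/3$ on $SO(3)$. Among groups of a given dimension, the torus is the easiest under independent noise and the hardest under input-dependent noise.

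For $2s>\dim G$, the usual effective dimension argument \cite{CDV,MDHR} gives the distribution-free bound $n^{-2s/(2s+\dim G)}$. Both rates in Corollary~\ref{sobolev} are strictly faster. On the circle with $s=2$, the second exponent is $5/6$. This is the value found in \cite{MDHR} for inputs localized in frequency, and here it holds for all inputs.

\subsection{Discussion}
The upper bound in Theorem~\ref{main} ii) uses only that $w\mapsto X*w$ is a contraction between Hilbert spaces, so it holds for any linear regression problem with this normalization. Unless $G$ is virtually Abelian, convolution is thus as hard as any such problem, to first order.

The hard instances are simple. The input is drawn uniformly from $\lceil\sqrt n\rceil$ right translates of one function, the noise is Gaussian, and the learner may know both distributions. As usual in minimax bounds, the instance depends on $n$. Each translate reads a different part of the kernel, but all of them write into the same small subspace, where the noise spends its whole energy. On an Abelian group this cannot happen, since different frequencies of the kernel go to orthogonal outputs.

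This also explains why independence is needed in part i). Noise that sees the input can follow it from one frequency to another, and $\Rd_n(L^2)\sim1/(2\sqrt n)$ already on every infinite Abelian group, see Remark~\ref{abeliandep}.

\section{Conclusion}\label{sec:concl}
Under independent noise of finite energy, square-integrable convolution kernels can be learned at the parametric rate exactly on the virtually Abelian compact groups, and no rate strictly between $1/n$ and $1/\sqrt n$ occurs.

We leave two questions open. The first is the true growth in Theorem~\ref{jordan}. A bound $r_\pi\ge d_\pi^{\,c}$ would show that, on every finite group, the slow rate lasts for a number of samples polynomial in $d(G)$. The second is whether intermediate rates occur on non-compact groups, such as free groups, where our argument does not apply.

\appendix
\section{Proofs}

\subsection{Group-theoretic tools}
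The first lemma is the classical one of Bieberbach and Frobenius. We include the proof to make clear that it does not depend on the dimension.

\begin{lem}\label{FB}
In a finite group of unitary matrices, the elements with $\nor{g-I}<1/2$ generate a normal Abelian subgroup.
\end{lem}

\begin{proof}
The set of these elements is invariant under conjugation. Let $a,b$ belong to it, and put $b_0=b$ and $b_{j+1}=ab_ja^{-1}b_j^{-1}$. Then
\[
\nor{b_{j+1}-I}=\nor{ab_j-b_ja}\le2\nor{a-I}\,\nor{b_j-I}.
\]
Hence $\nor{b_j-I}<1/2$ for all $j$ and $b_j\to I$. By finiteness, $b_j=I$ for large $j$.

Suppose that $a$ commutes with $b_{j+1}$, and hence with $b_jab_j^{-1}$. If $E$ is a spectral projection of $a$, then $E$ and $b_jEb_j^{-1}$ are commuting projections at distance at most $2\nor{b_j-I}<1$. They are therefore equal, so $a$ commutes with $b_j$. By downward induction, $a$ commutes with $b$.
\end{proof}

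Jordan's theorem bounds the index of this subgroup in terms of the dimension. We bound it in terms of the resolution, one prime at a time.

\begin{lem}\label{finite}
Let $\Gamma$ be a finite group of unitary operators acting irreducibly on $W$, and let $r\ge1$. Suppose that every nonzero projection in the absolutely convex hull of $\Gamma$ has rank at least $\dim W/r$. Then $\dim W\le M^M$, where $M=26^r$.
\end{lem}

\begin{proof}
Let $A$ be the subgroup of Lemma~\ref{FB} and let $S$ be a Sylow $p$-subgroup of $\Gamma$. Let $\theta_i$ be the distinct irreducible constituents of $W$ under $S$, with multiplicities $\mu_i$. Since $S$ is nilpotent, $\theta_i$ is induced from a one-dimensional character $\chi_i$ of a subgroup $H_i\le S$. By Frobenius reciprocity, $\mu_i$ is the dimension of the $\chi_i$-eigenspace of $H_i$ in $W$. Hence $\mu_i\ge\dim W/r$ by \eqref{eigen}. Since $\sum_i\mu_i\dim\theta_i=\dim W$, the representation $\theta=\bigoplus_i\theta_i$ has dimension $h\le r$. Multiplicities do not affect operator norms, so
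\[
\nor{g-g'}=\nor{\theta(g)-\theta(g')},\qquad g,g'\in S .
\]

In a suitable orthonormal basis, each $\theta(g)$ is a permutation matrix times a diagonal unitary matrix. The permutations that occur form a $p$-subgroup of the symmetric group on $h$ letters, so there are at most $p^{(h-1)/(p-1)}\le2^h$ of them. Cut the unit circle into $13$ arcs of length $2\pi/13<1/2$. Classify the elements of $S$ by their permutation and by the arcs containing their $h$ nonzero entries. There are at most $26^h\le M$ classes. Two elements of one class are at distance less than $1/2$, and so lie in the same coset of $A$. Therefore $|SA/A|\le M$.

The group $SA/A$ is a Sylow $p$-subgroup of $\Gamma/A$. Thus every prime power dividing $|\Gamma/A|$ is at most $M$, and $|\Gamma/A|\le M^M$. Finally, $W$ is spanned by the images of one common eigenvector of $A$ under a set of coset representatives. Hence $\dim W\le|\Gamma/A|$.
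\end{proof}

\begin{proof}[Proof of Theorem~\ref{jordan}]
Write $r=r_\pi$. The group $L=\pi(G)$ is a compact Lie group. Let $L^0$ be its identity component, which may be a torus or trivial. Fix a maximal torus $T\subset L^0$, a system of positive roots, and an $L$-invariant scalar product on the Lie algebra. Let $J$ be the group of elements of $L$ that normalize $T$ and preserve the set of positive roots. Maximal tori are conjugate and the Weyl group acts simply transitively on the chambers, so $L=L^0J$ and $J\cap L^0=T$. In particular $J/T$ is finite.

Choose a weight $\Lambda$ of $V_\pi$ of maximal norm, which we may take dominant, and let $W$ be its weight space. For each positive root $\alpha$ we have $|\Lambda+\alpha|>|\Lambda|$, so $W$ consists of highest weight vectors. By \eqref{eigen}, the projection $P_W$ onto $W$ belongs to $\A(\pi)$. Hence $\dim W\ge d_\pi/r$.

We claim that the stabilizer $J_\Lambda$ of $\Lambda$ in $J$ acts irreducibly on $W$. Let $W'\subset W$ be nonzero and invariant. Since $L=L^0J$ acts irreducibly, $V_\pi$ is the sum of the $L^0$-modules generated by the spaces $gW'$, $g\in J$. The module generated by $gW'$ is isotypic with highest weight $g\Lambda$. So the isotypic component of $V_\pi$ with highest weight $\Lambda$ is generated by $W'$, and its $\Lambda$-weight space is $W'$. This component contains $W$. Thus $W'=W$, as claimed.

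Since $T$ acts on $W$ by scalars, the group
\[
\Gamma=\{z\,g|_W:\ g\in J_\Lambda,\ |z|=1,\ \det(z\,g|_W)=1\}
\]
is finite, and it acts irreducibly on $W$. A nonzero projection in its absolutely convex hull has the form $Q|_W$ with $Q\in\A(\pi)$. Then $QP_W\in\A(\pi)$ is a projection of the same rank, so this rank is at least $d_\pi/r\ge\dim W/r$. Lemma~\ref{finite} gives
\[
d_\pi\le r\dim W\le rM^M\le e^{M^2},\qquad M=26^r .
\]
Hence $\log\log d_\pi\le2r\log26\le7r$.
\end{proof}

\subsection{Error bounds for ridge regression}
The following proof extends the argument of \cite{MR} from scalar outputs to our setting.

\begin{prop}\label{ridge}
Assume \eqref{ass}. For every $\lambda>0$,
\[
\mathcal E(C_n^\lambda)\le\Big(1+\frac1{n\lambda}\Big)^2\Big(\frac\lambda4+\frac{\mathcal N}{n}\Big),
\]
where, for any $F\subset\Gh$, one may take
\begin{equation}\label{Ndep}
\mathcal N=\sum_{\pi\in F}d_\pi+\sup_{\pi\notin F}\frac{K_\pi}{4\lambda}.
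\end{equation}
If $\epsilon$ is independent of $X$, one may take
\begin{equation}\label{Nind}
\mathcal N=\sup_{\pi\in\Gh}\min\Big\{d_\pi,\frac{K_\pi}{4\lambda}\Big\}.
\end{equation}
\end{prop}

\begin{proof}
For $0\le j\le n$, let $\Phi_j:\hh\to L^2$ be the contraction $w\mapsto X_j*w$. Put
\[
\tau=n\lambda,\qquad S=\sum_{j=0}^n\Phi_j^*\Phi_j,\qquad U=S+\tau I,\qquad U_0=U-\Phi_0^*\Phi_0 .
\]
The normal equations give $w_n^\lambda-w_*=U_0^{-1}\big(\sum_{i=1}^n\Phi_i^*\epsilon_i-\tau w_*\big)$. The resolvent identity gives
\[
\Phi_0U_0^{-1}=(I+\Phi_0U_0^{-1}\Phi_0^*)\,\Phi_0U^{-1},
\]
and the first factor on the right has norm at most $1+1/\tau$. Given the inputs, the $\epsilon_i$ are independent and centered. Therefore
\[
\mathcal E(C_n^\lambda)\le(1+1/\tau)^2\Big(\tau^2\,\E\nor{\Phi_0U^{-1}w_*}_2^2+n\,\E\nor{\Phi_0U^{-1}\Phi_1^*\epsilon_1}_2^2\Big).
\]
The operator $U$ is a symmetric function of the $n+1$ inputs, and $\nor{SU^{-2}}\le1/(4\tau)$. By exchangeability, the first term in the last bracket is
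\[
\frac{\tau^2}{n+1}\,\E\scal{SU^{-2}w_*}{w_*}_\hh\le\frac\lambda4 .
\]
Put $Q_j=\Phi_jSU^{-2}\Phi_j^*$. By exchangeability of the $n$ indices other than $1$, the second term is
\[
\sum_{j\ne1}\E\nor{\Phi_jU^{-1}\Phi_1^*\epsilon_1}_2^2\le\E\scal{Q_1\epsilon_1}{\epsilon_1}.
\]

On each column of $L^2_\pi$, the operator $Q_j$ acts as the positive $d_\pi\times d_\pi$ matrix
\[
Q_{j,\pi}=A_jS_\pi(S_\pi+\tau I)^{-2}A_j^*,\qquad A_j=\sqrt{K_\pi}\,\pi(X_j),\qquad S_\pi=\sum_{j=0}^nA_j^*A_j .
\]
We have $\sum_j\Tr Q_{j,\pi}=\Tr\big(S_\pi^2(S_\pi+\tau I)^{-2}\big)\le d_\pi$. Hence, by exchangeability again,
\[
\E\nor{Q_{1,\pi}}\le\E\Tr Q_{1,\pi}\le\frac{d_\pi}n,\qquad\text{while}\qquad\nor{Q_{1,\pi}}\le\frac{K_\pi}{4n\lambda}\quad\text{almost surely}.
\]
In general $\E\scal{Q_1\epsilon_1}{\epsilon_1}\le\E\sup_\pi\nor{Q_{1,\pi}}$, which yields \eqref{Ndep}. Under independence, $\E\scal{Q_1\epsilon_1}{\epsilon_1}\le\sup_\pi\nor{\E Q_{1,\pi}}$, which yields \eqref{Nind}.
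\end{proof}

\subsection{Lower bounds}
Set $\gamma(m)=(1+\sqrt{m+1})^2/m$. This function decreases from $\gamma(1)<6$ to the limit $1$. The next lemma is a form of the van Trees inequality \cite{GL}.

\begin{lem}\label{trees}
Let $V\subset\hh$ be a subspace of dimension $m\ge1$, endowed with the scalar product of $L^2$, and let $k>0$ satisfy $k\nor{v}_\hh^2\le\nor{v}_2^2$ on $V$. Let $X$ be a random input with $\nor{X}_1\le1$, and define $B_X:V\to L^2$ by $B_Xv=X*v$. Suppose that the range of $B_X$ lies in a $p$-dimensional subspace $W_X$, which is a measurable function of $X$ with finitely many values. If $\Sigma=\E[B_X^*B_X]\ne0$, then
\[
\Rd_n(\hh)\ge\Big(\frac{\gamma(m)\,m}{k\Tr\Sigma}+\frac{np\Tr(\Sigma^2)}{(\Tr\Sigma)^2}\Big)^{-1}.
\]
If $W_X$ does not depend on $X$, the same bound holds for $R_n(\hh)$.
\end{lem}

\begin{proof}
Given $X$, let $\epsilon$ have density proportional to $\exp(-p\nor{y}_2^2)$ on $W_X$. Then $\E[\nor\epsilon_2^2\mid X]=1$, and $\epsilon$ is independent of $X$ if $W_X$ is constant. Put $a=1+\sqrt{m+1}$, so that $a(a-1)=m+a$ and $a^2=\gamma(m)m$. Draw the kernel $v\in V$ with density proportional to $(1-u)_+^a$, where $u=\nor v_2^2/k$. Then $\nor v_\hh\le1$. Since $V$ has real dimension $2m$, the variable $u$ has law $\mathrm{Beta}(m,a+1)$, and
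\begin{equation}\label{beta}
\E\frac u{(1-u)^2}=\frac{m(m+a)}{a(a-1)}=m .
\end{equation}

Let $\widehat C$ be an estimator with finite average risk. In the Hilbert space of $L^2$-valued functions that are square integrable for the law of $X$, project $\widehat C$ onto the compact convex set $\{x\mapsto x*v':v'\in V,\ \nor{v'}_2^2\le k\}$. This does not increase the loss. So we may assume that $\widehat C(x)=x*\hat v$ with $\hat v\in V$ bounded, and then the loss is $\nor{\Sigma^{1/2}(\hat v-v)}_2^2$.

The gradient in $v$ of the joint log-density of kernel and data, for the real scalar product $\operatorname{Re}\scal\cdot\cdot$, is
\[
Z=2p\sum_{i=1}^nB_{X_i}^*\epsilon_i-\frac{2a\,v}{k(1-u)} .
\]
The prior density vanishes on the boundary of its support, so integration by parts in $v$ gives $\E\operatorname{Re}\scal{\Sigma(\hat v-v)}{Z}=2\Tr\Sigma$. The $n+1$ terms of $Z$ are independent and centered, and the law of $v$ is unitarily invariant. With \eqref{beta}, this gives
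\[
\E\nor{\Sigma^{1/2}Z}_2^2=4np\Tr(\Sigma^2)+\frac{4a^2}k\Tr\Sigma .
\]
By the Cauchy--Schwarz inequality, the average risk is at least $4(\Tr\Sigma)^2/\E\nor{\Sigma^{1/2}Z}_2^2$, which is the stated bound.
\end{proof}

\begin{prop}\label{translates}
For every $\pi\in\Gh$ with $K_\pi>0$ and every integer $q\ge1$,
\[
R_n(\hh)\ge\Big(\frac{\gamma(d_\pi)\,q}{K_\pi}+\frac nq+\frac n{r_\pi}\Big)^{-1}.
\]
\end{prop}

\begin{proof}
Let $P=\pi(\mu)$ be a projection of rank $\nu_\pi$, where $\mu$ has total variation at most one, and fix $0<c<1$. If $f$ is a conjugation invariant probability density supported near enough to the identity, Schur's lemma gives $\pi(f)=c'I$ with $|c'|\ge c$. Then $x=(c/c')\,f*\mu$ satisfies $\nor x_1\le1$ and $\pi(x)=cP$.

For $g_1,\dots,g_q\in G$, put $\overline P=q^{-1}\sum_j\pi(g_j)^*P\pi(g_j)$. By Schur's lemma, $\int\pi(g)^*P\pi(g)\,dg=I/r_\pi$. So, for independent Haar distributed $g_j$, the mean of $\Tr(\overline P^2)$ is $\nu_\pi/q+(1-1/q)\nu_\pi/r_\pi$. Fix a choice of the $g_j$ such that
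\[
\Tr(\overline P^2)\le\nu_\pi\Big(\frac1q+\frac1{r_\pi}\Big),
\]
and let $X=x^{g_j}$ with $j$ uniform in $\{1,\dots,q\}$.

Let $V$ and $W$ be the subspaces of $L^2_\pi$ whose elements have all their columns in the range of $\overline P$ and of $P$, respectively. Then $p=\dim W=d_\pi\nu_\pi$ and $d_\pi\le m=\dim V\le qp$. The map $B_X$ multiplies each column by $cP\pi(g_j)$, so its range lies in the fixed space $W$. The operator $\Sigma$ multiplies each column by $c^2\overline P$. Hence
\[
\Tr\Sigma=c^2p,\qquad\Tr(\Sigma^2)\le c^4p\Big(\frac1q+\frac1{r_\pi}\Big).
\]
Apply Lemma~\ref{trees} with $k=K_\pi$, use $\gamma(m)m\le\gamma(d_\pi)qp$, and let $c\to1$.
\end{proof}

\begin{rmk}\label{abeliandep}
Let $G$ be infinite and Abelian, let $X$ be uniform on $q$ characters, let $V$ be their span, and let $W_X=\mathbb CX$. Then $\Sigma=I/q$, and Lemma~\ref{trees} gives $\Rd_n(L^2)\ge(\gamma(q)q+n/q)^{-1}$. Taking $q=\lceil\sqrt n\rceil$, and using \eqref{Ndep} with $F=\emptyset$ and $\lambda=n^{-1/2}$, we get $2\sqrt n\,\Rd_n(L^2)\to1$.
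\end{rmk}

\subsection{Proofs of the minimax rates}

\begin{proof}[Proof of Theorem~\ref{main}]
i) In \eqref{Nind} we have $\mathcal N\le d$. With $\lambda=2\sqrt d/n$, Proposition~\ref{ridge} gives
\[
R_n(L^2)\le\frac dn\Big(1+\frac1{2\sqrt d}\Big)^3\le\frac{d+3\sqrt d}n .
\]
For the lower bound, take $\pi$ with $d_\pi=d$, a unit vector $e\in V_\pi$, and $x=\sqrt d\,\phi_e$. By \eqref{schur}, $\nor x_1\le\nor x_2=1$ and $\pi(x)=P_e/\sqrt d$. Let $X=x^g$ with $g$ Haar distributed, and let $V\subset L_\pi^2$ consist of the elements supported on the first column. The range of $B_X$ is a fixed line and $\Sigma=I/d^2$. Lemma~\ref{trees}, with $m=d$ and $p=k=1$, gives $R_n(L^2)\ge(6d^2+n/d)^{-1}$.

ii) The upper bound is Proposition~\ref{ridge} with $\lambda=n^{-1/2}$ and $\mathcal N\le1/(4\lambda)$. For the lower bound, take a sequence of representations with $d_\pi\to\infty$. Then $\gamma(d_\pi)\to1$, and $r_\pi\to\infty$ by Theorem~\ref{jordan}. Proposition~\ref{translates} gives $R_n(L^2)\ge(q+n/q)^{-1}$ for every $q$. For $q=\lceil\sqrt n\rceil$ we have $q+n/q\le2\sqrt n+1$.
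\end{proof}

\begin{proof}[Proof of Theorem~\ref{weights}]
The trivial representation contributes $1/n$ to both suprema in \eqref{twosided}. Let $\lambda\ge1/n$ be the supremum on the right. Each $\pi$ satisfies $d_\pi\le n\lambda$ or $K_\pi\le n\lambda^2$. So $\mathcal N\le n\lambda$ in \eqref{Nind}, and Proposition~\ref{ridge} gives $R_n(\hh)\le5\lambda$.

For the lower bound it suffices to consider $\pi$ with $nK_\pi\ge1$, since the others contribute less than $1/n$. Proposition~\ref{translates} with $q=\lfloor\sqrt{nK_\pi}\rfloor\ge\sqrt{nK_\pi}/2$ gives
\[
R_n(\hh)\ge\Big(8\sqrt{\frac n{K_\pi}}+\frac n{r_\pi}\Big)^{-1}\ge\frac19\min\Big\{\frac{r_\pi}n,\sqrt{\frac{K_\pi}n}\Big\}.
\]

To prove \eqref{limit}, fix $K'>K_\infty$ and $D$ such that $K_\pi\le K'$ whenever $d_\pi>D$. For $\lambda=\sqrt{K'/n}$ we have $\mathcal N\le\max\{D,\sqrt{nK'}/4\}$ in \eqref{Nind}, so $\limsup_n2\sqrt nR_n(\hh)\le\sqrt{K'}$. If $K_\infty>0$, take a sequence with $d_\pi\to\infty$ and $K_\pi\to K_\infty$. Theorem~\ref{jordan} and Proposition~\ref{translates} give $R_n(\hh)\ge(q/K_\infty+n/q)^{-1}$, and the choice $q=\lceil\sqrt{nK_\infty}\rceil$ completes the proof.
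\end{proof}

\begin{proof}[Proof of Theorem~\ref{dep}]
Let $\lambda=\Psi_n\ge1/n$ and $F=\{\pi:K_\pi>n\lambda^2\}$. The definition of $\Psi_n$, applied to the finite subsets of $F$, gives $\sum_{\pi\in F}d_\pi\le n\lambda$. So $\mathcal N\le5n\lambda/4$ in \eqref{Ndep}, and $\Rd_n(\hh)\le6\lambda$.

For the lower bound, fix a finite nonempty $F$ with $k=\min_{\pi\in F}K_\pi>0$, and put $m=\sum_{\pi\in F}d_\pi$. We must show that $\Rd_n(\hh)\ge4^{-N}\min\{m,\sqrt{nk}\}/(25n)$. If some $\pi\in F$ has $d_\pi\ge\sqrt{nk}$, this follows from \eqref{twosided} and Example~\ref{full}. Otherwise, keeping $k$ fixed, remove elements from $F$ one at a time until $m\le2\sqrt{nk}$. This does not change $\min\{m,\sqrt{nk}\}$.

For $\pi\in F$, let $e_\pi$ be a unit highest weight vector and put $x_\pi=2^{-N}d_\pi\phi_{e_\pi}$. By Lemma~\ref{coherent} below, $\nor{x_\pi}_1\le1$. Let $X=x_\pi^g$, where $\pi\in F$ has probability $d_\pi/m$, and $g$ is independent of $\pi$ and Haar distributed. Let $V$ be the sum of the first columns of the blocks $L^2_\pi$, $\pi\in F$, so that $\dim V=m$. By \eqref{schur}, the range of $B_X$ is a line that depends only on $\pi$, and $\Sigma=4^{-N}I/m$. Since $m^2\le4nk$, Lemma~\ref{trees} gives
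\[
\Rd_n(\hh)\ge\Big(\frac{6\cdot4^Nm}k+\frac nm\Big)^{-1}\ge\frac{4^{-N}m}{25\,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sobolev}]
For $L\ge1$, let $F_L=\{\pi:1+|\Lambda_\pi|\le L\}$. This set has cardinality of order $L^\ell$. By Weyl's dimension formula, $d_\pi=O(L^N)$ on $F_L$, and $d_\pi$ has order $L^N$ on a fixed proportion of $F_L$, namely for weights at distance of order $L$ from the walls of the Weyl chamber. Hence $\max_{F_L}d_\pi\asymp L^N$ and $\sum_{F_L}d_\pi\asymp L^{N+\ell}$. By Theorems~\ref{weights} and~\ref{dep} and Example~\ref{full}, the two risks have the order of
\[
\sup_{L\ge1}\min\Big\{\frac{L^b}n,\frac{L^{-s}}{\sqrt n}\Big\}=n^{-\frac{2s+b}{2s+2b}},
\]
with $b=N$ and $b=N+\ell$, respectively.
\end{proof}

\subsection{A technical result}
The integral below is known, as a compact counterpart of the Gindikin--Karpelevich formula. We give a short derivation.

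\begin{lem}\label{coherent}
Let $G$ be a compact connected Lie group with $N$ positive roots, and let $e$ be a unit highest weight vector of $\pi\in\Gh$. Then $\nor{\phi_e}_1\le2^N/d_\pi$.
\end{lem}

\begin{proof}
Let $\varrho$ be half the sum of the positive roots, and put $c_\alpha=\scal{\Lambda_\pi}\alpha/\scal\varrho\alpha\ge0$ for $\alpha>0$. The vector $e^{\otimes j}$ generates the irreducible representation with highest weight $j\Lambda_\pi$. By \eqref{schur} and Weyl's dimension formula,
\[
\int_G|\phi_e(t)|^{2j}\,dt=\prod_{\alpha>0}(1+jc_\alpha)^{-1},\qquad j=0,1,2,\dots
\]
These are also the moments of $\prod_{\alpha>0}\xi_\alpha^{c_\alpha}$, where the $\xi_\alpha$ are independent and uniform on $[0,1]$. A law on $[0,1]$ is determined by its moments, so $|\phi_e|^2$ has the law of this product. Therefore
\[
\nor{\phi_e}_1=\prod_{\alpha>0}(1+c_\alpha/2)^{-1}\le2^N\prod_{\alpha>0}(1+c_\alpha)^{-1}=\frac{2^N}{d_\pi}.\qedhere
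\]
\end{proof}

\end{document}
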